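# Lattice Structure of Location Problems with Barriers of General Shape

Claude

*Autonomous unpublished manuscript*

## Abstract

Barriers to travel make planar location problems non-convex. For one circular barrier and Euclidean distances, Klamroth (2004) recovered convexity inside the cells of an explicit grid, and asked about other shapes and other distance functions. We treat $h$ disjoint compact barriers bounded by Lipschitz Jordan curves, an arbitrary norm, and any convex nondecreasing function of the distances to $M$ existing facilities. We prove that the barrier distance is exactly the optimal value of a closest vector problem in a Euclidean lattice of rank $h$. As a consequence, the objective is the lower envelope of at most $M^h$ geodesically convex functions on the universal cover of the feasible region, and it has at most $M^h$ strict local minima. The exponent is optimal: for $M\ge h+2$, a weighted Euclidean Weber problem with $h$ smooth, almost circular barriers can have at least $((M-1)/h)^h$ strict local minima.

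**Keywords:** *location, barriers to travel, Crofton formula, closest vector problem*

## 1 Introduction

When a lake or a building lies between a depot and a customer, the planner has to decide on which side to pass it. These discrete decisions change as the depot moves, and they are the source of non-convexity in location models with barriers. A basic question is therefore how many convex problems are hidden in one barrier problem, and what this number depends on.

The model goes back to Katz and Cooper (1981), and Klamroth (2002) gives a systematic account. Structural results have mostly been tied to particular shapes or norms. Finite dominating sets are known for rectilinear and block norm distances (Larson and Sadiq, 1983; Hamacher and Klamroth, 2000). Reductions to convex subproblems were obtained by Klamroth (2001) for polyhedral barriers and by Dearing *et al.* (2005) for block norms. For Euclidean distances among polygons with $n$ vertices, each existing facility has a shortest path map of size $O(n)$ (Hershberger and Suri, 1999), and the overlay of $M$ maps has $O(M^2n^2)$ cells. This bound, like the recent bounds of Wang (2026) for maps with a moving source, grows with the description of the barriers.

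The work closest to ours is Klamroth (2004), which gives $O(M^2)$ cells for one circle. It uses the fact that the shorter way around a circle is determined by the polar angles of the two endpoints. That paper leaves other shapes and other $l_p$ distances open.

We show that the polar angle has an analogue for any number of barriers and any norm. It takes values in a flat torus of dimension $h$. It leads to a bound of $M^h$ convex subproblems in which neither the shapes nor the norm appear, and we prove that the order $M^h$ is attained for every fixed $h$.

Several ideas are borrowed from other fields. Measuring length by counting crossed lines is Crofton's method. Alexander (1978) gave a combinatorial version, which Chalopin *et al.* (2015) extended to embed simply connected, nonpositively curved surfaces isometrically in $L^1$. The space of maximal free segments that we integrate over is the visibility complex of Pocchiola and Vegter (1996). Our torus is modelled on the lattice of integral flows and the Abel–Jacobi map of a graph (Bacher *et al.*, 1997; Mikhalkin and Zharkov, 2008). To our knowledge, the distance formula for regions with holes and the resulting bounds for several barriers are new.

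Let $B_1,\dots,B_h\subset\mathbb R^2$, $h\geq 1$, be pairwise disjoint compact barriers, each bounded by a Jordan curve that is locally the graph of a Lipschitz function. Polygons, convex bodies and smoothly bounded Jordan regions are all allowed. We also put $B_0=\{\infty\}$. The feasible region is $\mathcal F=\mathbb R^2\setminus\bigcup_{i\ge1}\operatorname{int}(B_i)$, and paths in $\mathcal F$ are called *permitted*. Lengths are measured in a norm $N$, and $d(X,Y)$ is the length of a shortest permitted $X$-$Y$-path. Given existing facilities $A_1,\dots,A_M\in\mathcal F$ and a convex nondecreasing function $f$, we consider

$$\min\ f_{\mathcal B}(X)=f\big(d(X,A_1),\dots,d(X,A_M)\big)\qquad\text{s.t. } X\in\mathcal F. \tag{1}$$

The weighted Weber problem and the center problem are special cases.

Section 2 proves the distance formula. Section 3 derives the decomposition into $M^h$ convex problems. Section 4 gives the lower bound and its meaning for algorithms, and Section 5 concludes.

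## 2 Properties of the Barrier Distance

Every centrally symmetric planar convex body is a zonoid (Schneider, 2014). Hence $N(v)=\int|v\cdot w|\,d\nu(w)$ for a finite measure $\nu$ on a half of the unit circle. Give the lines $\{Z:Z\cdot w=p\}$ the measure $d\mu=d\nu(w)\,dp$. Then every rectifiable path $\alpha$ satisfies

$$\operatorname{length}(\alpha)=\int\#(\alpha\cap\ell)\,d\mu(\ell), \tag{2}$$

where intersections are counted with multiplicity. The lines through any one point form a null set.

Orient every line. A *chord* is a connected component $\kappa$ of $\ell\cap\mathcal F$. It runs from some $B_i$ to some $B_j$, with $0\le i,j\le h$. For a function $g$ on chords we write

$$\|g\|_1=\int\sum_{\kappa\subset\ell}|g(\kappa)|\,d\mu(\ell),\qquad \|g\|_2^2=\int\sum_{\kappa\subset\ell}g(\kappa)^2\,d\mu(\ell).$$

The *signature* $\chi_\alpha$ of a permitted polygonal path $\alpha$ assigns to each chord its signed number of crossings with $\alpha$. A crossing counts $+1$ if the chord passes from the right of $\alpha$ to its left, and $-1$ otherwise. Signatures are bounded and have finite norms.

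For $n=(n_0,\dots,n_h)\in\mathbb Z^{h+1}$ put $\delta_n(\kappa)=n_j-n_i$ if $\kappa$ runs from $B_i$ to $B_j$. A closed path with winding number $n_i$ around $B_i$, where $n_0=0$, has signature $\delta_n$. Thus homotopic paths have the same signature, and the signatures of all $X$-$Y$-paths form one coset of

$$\Lambda=\{\delta_n:n\in\mathbb Z^{h+1}\}.$$

If $\mu_{ij}$ is the measure of the chords joining $B_i$ and $B_j$, then

$$\|\delta_n\|_2^2=\sum_{i<j}\mu_{ij}(n_i-n_j)^2. \tag{3}$$

This is positive for every nonconstant real vector $n$. Indeed, if $n_i\ne n_0$, every line through $\operatorname{int}(B_i)$ carries a chord with $\delta_n\neq0$. So $\Lambda$ is a Euclidean lattice of rank $h$.

Our aim is to show that $d(X,Y)$ is the least squared norm in the coset of $X$-$Y$-signatures. The difficulty is that crossings of opposite sign cancel, so a long path might have a small signature.

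We first reduce to polygons. If the barriers are polygons, each homotopy class of permitted paths has a unique Euclidean shortest member, its *taut* path. A taut path is polygonal and bends only at barrier vertices, with the barrier inside the angle (Hershberger and Snoeyink, 1994). Consider a line that misses the vertices and the endpoints. In the universal cover, the taut path crosses exactly those lifted chords of this line that separate its endpoints, each of them once. Hence no homotopic path crosses the line less often. By (2), the taut path is shortest in its class for every norm.

Call an instance *regular on* a finite set $\mathcal Y$ if

- the barriers are polygons disjoint from $\mathcal Y$,
- the norm is $N_0+\varepsilon l_2$ for a norm $N_0$ and some $\varepsilon>0$, and
- any two points $X,Y\in\mathcal Y$ are joined by a unique shortest permitted path $[X,Y]$.

By uniqueness, $[X,Y]$ is taut and simple, and its intersection with a chord or with another such path is connected or empty. Since $\varepsilon>0$, nonempty open sets of lines have positive measure.

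**Lemma 1.** *For every finite $\mathcal Y\subset\mathcal F$ there are instances $(\mathcal F_j,N_j)$, regular on $\mathcal Y$, such that $N_j\to N$, the inclusion $\mathcal F\subset\mathcal F_j$ is a homotopy equivalence, and the following hold.*

1. *For each polygonal path $\alpha$ in $\mathcal F$, the values of $\|\chi_\alpha\|_1$ and $\|\chi_\alpha\|_2$ in instance $j$ converge to their values in the original instance.*
2. *Constant speed paths $\alpha_j$ in $\mathcal F_j$ with a common initial point and bounded lengths have a uniformly convergent subsequence. Its limit lies in $\mathcal F$ and has length at most the lower limit of their lengths.*
3. *For $X,Y\in\mathcal Y$ we have $d_j(X,Y)\to d(X,Y)$. The homotopy class of $[X,Y]$ is the same for all $j$, and it contains a shortest path of the original instance.*

*Proof.* Fix points $o_i\in\operatorname{int}(B_i)$ and exhaust $\operatorname{int}(B_i)$ by simple polygons containing a fixed disc around $o_i$. Both $\mathcal F$ and $\mathcal F_j$ are deformation retracts of $\mathbb R^2\setminus\{o_1,\dots,o_h\}$. Put $N_j=N+\varepsilon_jl_2$ with $\varepsilon_j\downarrow 0$.

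This norm is strictly convex, so a shortest path is described by a sequence of distinct barrier vertices. The Euclidean lengths of different sequences are different analytic functions of the vertex positions. We place the vertices so that these lengths differ. Then all but finitely many values of $\varepsilon_j$ give a regular instance.

A segment lies in $\mathcal F_j$ for all large $j$ if it lies in $\mathcal F$, and for no large $j$ otherwise. So on each line, the grouping of the crossings of $\alpha$ into chords is eventually the original one. Dominated convergence gives statement 1.

Statement 2 follows from the Arzelà–Ascoli theorem and the lower semicontinuity of length. Finally, $\limsup d_j\le d$ because $\mathcal F\subset\mathcal F_j$. Applying statement 2 to the paths $[X,Y]$ and passing to a subsequence gives statement 3. $\square$

The main step is a statement about cuts in plane graphs. Let $G$ be a finite connected multigraph on the sphere whose vertices are *terminals*, each red or blue, and *crossings* of degree four. Let $s$ be a red terminal and $t$ a blue one. Suppose that the edges are partitioned into walks, called *strands*, with the following properties.

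- A strand either has both ends in $\{s,t\}$ and avoids $s,t$ otherwise, or is closed, avoids $s,t$ and contains a terminal.
- Strands go straight through crossings, and no strand passes a crossing twice.
- Two strands share at most one crossing.

The *cost* of a strand is the number of pairs of consecutive terminals on it that differ in colour.

**Lemma 2.** *The vertices of $G$ can be partitioned into sets $U\ni s$ and $W\ni t$, each inducing a connected subgraph, so that on every strand the number of edges between $U$ and $W$ is at most its cost.*

*Proof.* Orient each strand and view it as a sequence of visits to vertices. A visit to a terminal has the colour of that terminal, and a visit to a crossing has the colour of the preceding terminal. A *run* is a maximal interval of visits of one colour. A closed strand of one colour is a *closed run*. A red run and a blue run have at most one vertex in common, and this vertex is a crossing.

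Call a partition $(U,W)$ *admissible* if $s\in U$, $t\in W$, both parts are connected, and on each blue run the visits to $W$ are consecutive. For a closed blue run we require that all visits or none are to $W$. Taking for $W$ the component of $G-s$ that contains $t$ gives an admissible partition, since blue runs avoid $s$. Choose an admissible partition with $W$ minimal.

A *$W$-interval* is a maximal interval of visits to $W$ on a strand, other than an entire closed strand. We claim that every $W$-interval contains a blue visit.

Suppose that a $W$-interval $J$ is entirely red. It contains neither $s$ nor $t$, so it is preceded and followed by visits to $U$. Delete its vertices from $W$, and let $W'$ be the remaining component that contains $t$. The complement of $W'$ is connected, because $J$ is adjacent to $U$ and every other remaining component is adjacent to $J$. We show that the condition on blue runs still holds, which contradicts minimality.

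Let $K$ be the part of a blue run that lies in $W$. If $K$ avoids the vertices of $J$, it lies entirely inside or entirely outside $W'$. Otherwise $K$ and $J$ cross at a single vertex $z$. Extend $J$ by its two flanking edges and a path in $U$ to a closed walk. This walk uses exactly two edges at $z$, and it meets $K$ nowhere else. The two neighbours of $z$ on $K$, if both exist, lie on opposite sides of the closed walk modulo 2. Every path between them therefore meets $U$ or $J$. For a closed run this is impossible. For any other run, at most one of the two pieces of $K-z$ lies in $W'$. This proves the claim.

Since the visits of a blue run to $W$ are consecutive, different $W$-intervals meet different blue runs. So a strand has at most as many $W$-intervals as blue runs. Let $e$ be the number of its ends at $t$. Its number of $U$-$W$-edges is twice the number of $W$-intervals minus $e$. Unless it is a closed run, its cost is twice the number of blue runs minus $e$. Finally, a closed run has no $W$-interval, by admissibility if it is blue and by the claim if it is red. $\square$

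**Lemma 3.** *Let the instance be regular on $\{X,Y\}$ and let $\gamma=[X,Y]$. Then*

$$\|\chi_\gamma\|_1=\|\chi_\gamma\|_2^2=d(X,Y)<\|\chi_\gamma-\lambda\|_1\le\|\chi_\gamma-\lambda\|_2^2\qquad\text{for all }\lambda\in\Lambda\setminus\{0\}.$$

*Proof.* The equalities follow from (2), since $\gamma$ crosses each chord at most once. The last inequality holds for every integer-valued function. It remains to prove the strict inequality, and we may assume $X\ne Y$.

*Step 1: reduction to two colours.* Write $\delta_S$ for $\delta_n$ when $n$ is the indicator vector of a set $S$. Decomposing $n$ into level sets gives $\lambda=\sum_k\delta_{S_k}$ with nested nonempty proper subsets $S_k$ of $\{0,\dots,h\}$. On each chord,

$$|\chi_\gamma-\lambda|-|\chi_\gamma|\ \ge\ \sum_k\big(|\chi_\gamma-\delta_{S_k}|-|\chi_\gamma|\big).$$

Indeed, if $\chi_\gamma=0$ both sides are equal, because the values $\delta_{S_k}$ have a common sign. If $\chi_\gamma=\pm1$, the right side is $-\chi_\gamma\lambda$ and the left side is $|1-\chi_\gamma\lambda|-1$. It thus suffices to treat $\lambda=\delta_S$. Colour $B_i$ red if $i\in S$ and blue otherwise, and put

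$$c(\ell)=\sum_{\kappa\subset\ell}|\chi_\gamma(\kappa)-\delta_S(\kappa)|.$$

*Step 2: a competing path.* Let $V$ consist of $X$, $Y$ and the barrier vertices. The set of lines missing $V$ has finitely many connected components, which we call classes. On each class, the order in which a line meets $\gamma$ and the barriers is fixed. Hence $c(\ell)$ is constant there, and so is the number of crossings with any polygonal path whose vertices lie in $V$.

Choose one line from each class, with no three concurrent and no two meeting on $\gamma$ or on $\partial\mathcal F$. For the following construction, push $\gamma$ slightly off the barriers without changing which of their chords it crosses.

Slit the sphere along $\gamma$. Contract the left bank to a red terminal $s$, the right bank to a blue terminal $t$, and each $B_i$ to a terminal of its colour. Close the chosen lines through $\infty$ and cut them at $\gamma$. The pieces are the strands, and their intersections in $\mathcal F$ are the crossings. Add one more strand, a single edge from $s$ to $t$ across the slit. The graph is connected, and it satisfies the assumptions of Lemma 2 because two lines have at most one finite point in common.

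The strands of a line $\ell$ have total cost $c(\ell)$. A chord missing $\gamma$ contributes $|\delta_S(\kappa)|$. A chord that crosses $\gamma$ and ends at $B_i$ on the left and at $B_j$ on the right contributes $1-\mathbf 1_S(i)+\mathbf 1_S(j)=|\chi_\gamma(\kappa)-\delta_S(\kappa)|$.

Take $(U,W)$ from Lemma 2. As both parts are connected, the cut is dual to a simple closed curve separating $U$ from $W$. This curve crosses the added edge once, so it consists of $\gamma$ and a permitted $X$-$Y$-path $\beta$. Each chosen line is crossed by $\beta$ at most $c(\ell)$ times. The same holds for the taut path $\beta^*$ homotopic to $\beta$. The vertices of $\beta^*$ lie in $V$, so

$$\#(\beta^*\cap\ell)\le c(\ell)\quad\text{for every line $\ell$ missing }V. \tag{4}$$

By (2), $\operatorname{length}(\beta^*)\le\|\chi_\gamma-\delta_S\|_1$. If $\beta^*\ne\gamma$, we are done by the uniqueness of $\gamma$.

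*Step 3: the case $\beta^*=\gamma$.* We show that (4) is then strict on some class. The closed curve separates no two of $B_0,\dots,B_h$. Interchanging the colours and the banks if necessary, we may assume that they all lie in $W$.

Every strand of a line visits some $B_i$, since $\gamma$ crosses no chord twice. A strand from $s$ to $s$ therefore contains cut edges and has positive cost, so it is not entirely red. Thus every end at $s$ accounts for a colour change of its own, and the strands of $\ell$ have $\#(\gamma\cap\ell)$ such ends. It suffices to find a strand on which a red $B_i$ lies between two blue visits, in the cyclic sense if the strand is closed. This gives two further changes.

Let $z$ be a point of a red $B_i$ on a line missing $V$. Follow the closed line from $z$ in each direction until it first meets $\gamma$ or a blue $B_j$. Mark the direction with 1 if it stops at the bank $s$, and with 0 otherwise. Two marks 1 would give a red strand from $s$ to $s$, and two marks 0 give the desired strand. So we only need a line whose two marks are equal.

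If $B_0$ is blue, take $z$ in the interior of a red barrier and on no line through two points of $V$. As the line rotates about $z$, a mark can change only when its ray passes a point of $V$. The two marks therefore never change simultaneously. A half turn interchanges them, so they cannot differ throughout.

If $B_0$ is red, take $z=\infty$. The convex hull of $\gamma$ and the blue barriers has a vertex $v\notin\{X,Y\}$. Take a line that cuts off a small corner at $v$. If $v\notin\gamma$, both directions stop at a blue barrier. If $v\in\gamma$, then $\gamma$ bends at $v$, and both directions stop at the outer bank of this bend. In either case the marks are equal. $\square$

**Theorem 1.** *For every norm, all barriers as in Section 1 and all $X,Y\in\mathcal F$,*

$$d(X,Y)=\min_\alpha\|\chi_\alpha\|_1=\min_\alpha\|\chi_\alpha\|_2^2,$$

*where $\alpha$ ranges over the permitted polygonal $X$-$Y$-paths. In particular, for any one such path $\alpha$,*

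$$d(X,Y)=\min_{\lambda\in\Lambda}\|\chi_\alpha-\lambda\|_2^2 .$$

*Proof.* Apply Lemma 1 to $\{X,Y\}$, and let $\alpha$ be a polygonal path in $\mathcal F$ in the common homotopy class of the paths $[X,Y]$. By Lemma 3, in instance $j$ both $\|\chi_\alpha\|_1$ and $\|\chi_\alpha\|_2^2$ equal $d_j(X,Y)$, and no $X$-$Y$-path gives a smaller value. Let $j\to\infty$. $\square$

## 3 Cells of Homological Invariance

Let $\tilde{\mathcal F}$ be the universal cover of $\mathcal F$. A point $\tilde X$ over $X$ is a homotopy class of permitted paths from a fixed base point to $X$. Let $\tilde d$ be the length metric on $\tilde{\mathcal F}$. Then $d(X,A)$ is the minimum of $\tilde d(\tilde X,\tilde A)$ over the lifts $\tilde A$ of $A$, and only finitely many lifts attain it.

Let $E$ be the real span of $\Lambda$ with the norm $\|\cdot\|_2$. For a polygonal path $\alpha$ representing $\tilde X$, write

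$$\chi_\alpha=\Phi(\tilde X)+\Psi(X),\qquad \Phi(\tilde X)\in E,\quad \Psi(X)\perp E.$$

The lifts of $X$ are mapped by $\Phi$ onto one coset of $\Lambda$, so $\Phi$ induces a map from $\mathcal F$ to the torus $E/\Lambda$. The map $\Phi$ is continuous, since $|\langle\chi_\alpha,\delta_S\rangle|\le\operatorname{length}(\alpha)$. Theorem 1 now reads

$$d(X,Y)=\|\Psi(X)-\Psi(Y)\|_2^2+\min_{\lambda\in\Lambda}\|\Phi(\tilde X)-\Phi(\tilde Y)-\lambda\|_2^2. \tag{5}$$

Let $L_m\subset E$ be the coset belonging to $A_m$. A *nearest tuple* for $\tilde X$ is a tuple $(p_1,\dots,p_M)$ in which $p_m$ is a point of $L_m$ nearest to $\Phi(\tilde X)$. Its *label* is

$$\sigma=p_1+\dots+p_M\pmod{M\Lambda}.$$

Changing the lift of $X$ translates all $p_m$ by the same lattice vector and preserves the label. The sums lie in one coset of $\Lambda$, so there are $|\Lambda/M\Lambda|=M^h$ possible labels.

The *cell* $C_\sigma$ consists of the points of $\mathcal F$ that have a nearest tuple with label $\sigma$. The *grid* $\mathcal G$ consists of the points with more than one nearest tuple. Cells may be empty or disconnected, and the grid may have interior points.

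For one circle and the Euclidean norm, symmetry shows that $\Phi$ is proportional to the polar angle, up to an additive constant. In that case $\mathcal G$ consists of the $M$ bisection lines of Klamroth (2004).

Two facts are needed to attach one convex problem to each cell. The first is known for Euclidean distances in simple polygons (Pollack *et al.*, 1989). We include a proof for general norms.

**Lemma 4.** *Any $\tilde X,\tilde Y\in\tilde{\mathcal F}$ are joined by a constant speed shortest path $\xi:[0,1]\to\tilde{\mathcal F}$ such that*

$$\tilde d(\tilde A,\xi(\tau))\le(1-\tau)\,\tilde d(\tilde A,\tilde X)+\tau\,\tilde d(\tilde A,\tilde Y)\qquad\text{for all }\tilde A\text{ and }\tau. \tag{6}$$

*If $\tilde X$ and $\tilde Y$ are joined by a straight segment, $\xi$ can be taken to be this segment.*

*Proof.* First let the barriers be polygons, and let $\xi$ be the taut path, parametrized by $N$-length. Put $g(\tau)=\tilde d(\tilde A,\xi(\tau))$. Fix an interior point $Z=\xi(\tau)$ of the path, with incoming and outgoing unit directions $e^-$ and $e^+$.

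On a short interval on either side of $\tau$, we have $g=\text{const}+N(\xi-q^\pm)$. Here $q^\pm$ is the last bend of the taut path from $\tilde A$, or $\tilde A$ itself if there is no bend. These functions are convex, so it suffices to show that $g'(\tau-)\le g'(\tau+)$.

If $q^+=Z$ then $g'(\tau+)=1$, and if $q^-=Z$ then $g'(\tau-)=-1$. In both cases we are done, as $g$ is 1-Lipschitz. Otherwise $q^-$ and $q^+$ lie on the last segment of the taut path to $Z$. Let $u$ be the unit direction of this segment and $\zeta$ a subgradient of $N$ at $u$. Then

$$g'(\tau-)\le\zeta\cdot e^-,\qquad g'(\tau+)\ge\zeta\cdot e^+ .$$

This settles the case $e^-=e^+$.

If $\xi$ bends at $Z$, measure angles through the free sector at $Z$, with $-e^-$ at angle $0$ and $e^+$ at an angle $\varphi\in(\pi,2\pi)$. Let $-u$ be at angle $\psi$. The taut paths from $\tilde A$ to nearby points of $\xi$ do not bend at $Z$, so $\varphi-\pi\le\psi\le\pi$. Therefore $-u,e^-,e^+,u$ occur in this order on one half of the unit circle of $N$. On this convex arc, $e\mapsto\zeta\cdot e$ rises monotonically from its minimum to its maximum. Hence $\zeta\cdot e^-\le\zeta\cdot e^+$, and $g$ is convex.

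For general barriers, take the taut paths $\xi_j$ in the instances of Lemma 1 and let $\xi$ be a subsequential limit. It is Lipschitz with constant $\tilde d(\tilde X,\tilde Y)$, so it is a constant speed shortest path. Inequality (6) passes to the limit, by statement 2 of Lemma 1 on the left and by $\limsup\tilde d_j\le\tilde d$ on the right. $\square$

A *routing* is a tuple of lifts $(\tilde A_1,\dots,\tilde A_M)$. Two routings are identified if one deck transformation carries the first to the second. The function

$$\tilde X\mapsto f\big(\tilde d(\tilde X,\tilde A_1),\dots,\tilde d(\tilde X,\tilde A_M)\big) \tag{7}$$

is the objective obtained when the routes are dragged along with the new facility and may not jump across barriers. It is *geodesically convex*, by which we mean that it satisfies the inequality analogous to (6) along the paths of Lemma 4. In particular, all its local minima are global.

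The lattice records only winding numbers, whereas a routing consists of homotopy classes. The second fact closes this gap.

**Lemma 5.** *Let the instance be regular on $\{A,A',X,Y\}$, where the four points need not be distinct. If the closed path $[A,X][X,A'][A',Y][Y,A]$ has winding number zero around every barrier, then it is contractible in $\mathcal F$.*

*Proof.* Let $\Gamma$ be the union of the four sides. Every nonempty intersection of sides is an arc or a point. By the nerve theorem (Björner, 1995), $\Gamma$ is homotopy equivalent to the simplicial complex on four vertices whose faces are the sets of sides with a common point.

Suppose that both pairs of opposite sides meet. A point $Z\in[A,X]\cap[A',Y]$ gives

$$d(A,Y)+d(A',X)\le d(A,Z)+d(Z,Y)+d(A',Z)+d(Z,X)=d(A,X)+d(A',Y).$$

The other pair gives the reverse inequality. So equality holds, and by uniqueness all four sides pass through $Z$. Then $\Gamma$ is contractible.

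We may thus assume that $[X,A']$ and $[Y,A]$ are disjoint. The nerve has at most five edges, so $\Gamma$ has at most two bounded faces. Let $\Gamma'\subset\mathcal F$ be obtained by filling in those bounded faces that contain no barrier interior. The closed path has winding number zero around each remaining face, so it is null-homologous in $\Gamma'$. If at most one bounded face remains, the fundamental group of $\Gamma'$ is cyclic, and the path is contractible.

Otherwise $\Gamma'=\Gamma$, and the nerve has five edges and no triangle. The two sides adjacent to $[X,A']$ then meet it in disjoint subarcs. The part of $[X,A']$ between these subarcs is traversed exactly once. So the path is not null-homologous in the graph $\Gamma$, a contradiction. $\square$

**Theorem 2.** *Consider problem (1) with any norm and $h$ barriers as in Section 1.*

*(a) To each of the $M^h$ labels $\sigma$ one can assign a routing $(\tilde A_1^\sigma,\dots,\tilde A_M^\sigma)$, independent of $f$, with the following property. Every $X\in\mathcal F$ has a lift $\tilde X$ and a label $\sigma$ such that $X\in C_\sigma$ and $\tilde d(\tilde X,\tilde A_m^\sigma)=d(X,A_m)$ for all $m$. Hence the geodesically convex functions $f_\sigma$ given by (7) satisfy*

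$$f_{\mathcal B}(X)=\min_\sigma\ \min_{\tilde X\text{ over }X}f_\sigma(\tilde X).$$

*(b) The function $f_{\mathcal B}$ has at most $M^h$ strict local minima, and it takes at most $M^h$ different values at its local minima.*

*(c) The function $f_{\mathcal B}$ is convex on every convex subset of $\mathcal F\setminus\mathcal G$.*

*Proof.* (a) A *choice* at $X$ is a tuple of homotopy classes of shortest paths from $X$ to $A_1,\dots,A_M$. Lifting these paths from $\tilde X$ gives a routing $(\tilde A_m)$. Call the choice *good* if $(\Phi(\tilde A_m))$ is a nearest tuple for $\tilde X$. A good choice has a label.

We must make a good choice at every point so that equal labels give equal routings. Each point has finitely many choices, and each requirement involves at most two points. By Tychonoff's theorem, it is enough to do this on a finite set $\mathcal Y$, which we take to contain all $A_m$.

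Suppose first that the instance is regular on $\mathcal Y$. Each $X\in\mathcal Y$ has exactly one choice. By Lemma 3 this choice is good, and the nearest tuple is unique. Let $X,Y\in\mathcal Y$ have the same label. Choose lifts whose nearest tuples $p$ and $p'$ satisfy $\sum p_m=\sum p'_m$. Then

$$\sum_m\|z-p_m\|_2^2-\sum_m\|z-p_m'\|_2^2$$

does not depend on $z\in E$. It is at most zero for $z=\Phi(\tilde X)$ and at least zero for $z=\Phi(\tilde Y)$, so it vanishes. Hence $p'$ is also a nearest tuple for $\tilde X$, and $p=p'$.

The signature of the closed path $[A_1,X][X,A_m][A_m,Y][Y,A_1]$ lies in $\Lambda$. It therefore equals its projection to $E$, which is $(p_m-p_1)-(p_m'-p_1')=0$. By Lemma 5 this path is contractible for every $m$. So the routings at $X$ and $Y$ are equal.

For a general instance, use the choices supplied by statement 3 of Lemma 1. Goodness is a family of inequalities $\|\chi_\alpha\|_2\le\|\chi_{\alpha'}\|_2$, so it passes to the limit. Equality of labels and equality of routings depend only on the homotopy classes involved, so the implication between them persists.

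The formula for $f_{\mathcal B}$ follows, because $\tilde d\ge d$ gives $f_\sigma(\tilde X)\ge f_{\mathcal B}(X)$ for all $\sigma$ and $\tilde X$.

(b) Let $X\ne Y$ be local minima to which (a) assigns the same $\sigma$, with lifts $\tilde X,\tilde Y$. Assume $f_{\mathcal B}(Y)\le f_{\mathcal B}(X)$. Along the projection of the path $\xi$ of Lemma 4, the objective is at most

$$f_\sigma(\xi(\tau))\le(1-\tau)f_{\mathcal B}(X)+\tau f_{\mathcal B}(Y).$$

As $X$ is a local minimum, the two values are equal. Then neither minimum is strict.

(c) Let the segment from $X$ to $Y$ lie in $\mathcal F\setminus\mathcal G$, and lift it to a segment from $\tilde X$ to $\tilde Y$. The nearest tuple $p$ is unique along it, and hence constant. Fix $m$ and apply Lemma 1 to $\{X,Y,A_m\}$. As in (a), this gives lifts $\tilde A$ and $\tilde A'$ of $A_m$, closest to $\tilde X$ and $\tilde Y$ respectively, with $\Phi(\tilde A)=\Phi(\tilde A')=p_m$.

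In the regular instances, the triangle $[A_m,X][X,Y][Y,A_m]$ thus has all winding numbers zero. Lemma 5 gives $\tilde A=\tilde A'$. By (6),

$$d\big(A_m,(1-\tau)X+\tau Y\big)\le(1-\tau)\,d(A_m,X)+\tau\,d(A_m,Y).$$

The claim follows because $f$ is convex and nondecreasing. $\square$

## 4 Consequences for Algorithms

By Theorem 2, problem (1) is solved by minimizing at most $M^h$ geodesically convex functions and keeping the best result. We now show that no such reduction can have a smaller exponent, even if the barriers are almost circular.

Distances in this section are Euclidean. Fix $0<\rho_1<\dots<\rho_h<1/4$. Let $B_i$ be the disc with centre $(-4^i,0)$ and radius $\rho_i4^i$, and put $a_i=(-2\cdot4^i,0)$.

Seen from the origin, $B_i$ subtends a larger angle than the earlier discs, and the later discs lie beyond $a_i$. So for $a$ near $a_i$ and $X$ near the origin, the upper and the lower route from $a$ to $X$ around $B_i$ avoid all other barriers. The distance $d(a,X)$ is the smaller of their two lengths. This remains true under small smooth deformations of the discs. We fix a sufficiently short open interval $I$ around $0$.

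**Lemma 6.** *Let $q$ be a smooth function with compact support in $I$. For small $|\varepsilon|$, the disc $B_i$ can be deformed so that, for all $a$ near $a_i$ and all $t\in I$, the length of the upper route from $a$ to $(t,0)$ changes by exactly $\varepsilon q(t)$ and that of the lower route by $-\varepsilon q(t)$. The new boundary has positive curvature and tends to the circle in $C^\infty$ as $\varepsilon\to0$.*

*Proof.* By symmetry it suffices to treat the upper route. Let $u(t)$ be its length. Moving $a$ changes $u$ only by a constant. The route ends with a segment of length $r$ and direction $v=(\cos\theta,-\sin\theta)$, which starts at a point of tangency $T$. We have

$$\cos\theta=u',\qquad r=\frac{\sin^2\theta}{u''},\qquad T=(t,0)-rv. \tag{8}$$

Conversely, let $u$ be any smooth function with $0<u'<1$ and $u''>0$, and define $\theta,r,T$ by (8). Differentiation gives $\theta'=-\sin\theta/r$, and then

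$$T'=(u-r)'\,v. \tag{9}$$

For the circle, $r'=1/\cos\theta$, so $(u-r)'<0$ and $T$ is a regular curve.

Now insert $u+\varepsilon q$ into (8). The resulting curve $T_\varepsilon$ is $C^\infty$-close to $T$ and agrees with it outside the support of $q$. Replace the arc $T$ by $T_\varepsilon$. For small $|\varepsilon|$ the curvature stays positive.

By (9), the tangent from $(t,0)$ touches the new boundary at $T_\varepsilon(t)$, and the length of the route up to this point has derivative $(u+\varepsilon q-r_\varepsilon)'$. Near the right end of $I$ the route is unchanged, so this length equals $u+\varepsilon q-r_\varepsilon$ throughout. Adding the final segment gives $u+\varepsilon q$. $\square$

**Theorem 3.** *Let $M\ge h+2$ and $k=\lfloor(M-2)/h\rfloor$. There are smooth strictly convex barriers, arbitrarily $C^\infty$-close to the discs above, and $M$ existing facilities with positive weights, for which the Euclidean Weber objective has at least*

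$$(k+1)^h\ge\Big(\frac{M-1}{h}\Big)^h$$

*strict local minima.*

*Proof.* We first create the minima on the axis. Place $k$ facilities of weight one at each $a_i$, and let $u_i(t)=d(a_i,(t,0))$. Add a facility of weight $\omega=k\sum_iu_i'(0)>0$ at $(1,0)$. Let $g(t)$ be the objective at $(t,0)$. Initially $g$ is smooth on $I$, with $g'(0)=0$ and $g''(0)>0$.

We modify the barriers one at a time. After stage $i$ there will be $(k+1)^i$ points $t_j\in I$ with two properties:

- $g$ is smooth near $t_j$, with $g'(t_j)=0$ and $K_j:=g''(t_j)>0$;
- for each facility behind $B_1,\dots,B_i$, the two routes to $(t_j,0)$ have different lengths.

This holds for $i=0$. Given the points from stage $i-1$, choose $q$ with $q(t)=\sqrt{K_j}\,(t-t_j)$ near each $t_j$, and deform $B_i$ by Lemma 6 with a small $\varepsilon>0$.

Moving a facility vertically from $a_i$ changes the difference between its upper and lower route lengths at a nonzero rate, independently of $t$. So we can move the $m$-th of these facilities to a point where this difference is

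$$2\big(\varepsilon q(t)-\varepsilon^2b_m\big),\qquad b_m=2m-k-1,\quad m=1,\dots,k.$$

The mean of the two lengths remains $u_i(t)$ up to a constant. The other facilities are not affected. The new objective on the axis is therefore

$$g(t)-\sum_{m=1}^k\big|\varepsilon q(t)-\varepsilon^2b_m\big|+\text{const}.$$

At $t=t_j+\varepsilon y/\sqrt{K_j}$ this equals

$$\text{const}+\varepsilon^2\Big(\frac{y^2}{2}-\sum_{m=1}^k|y-b_m|+o(1)\Big),$$

where the error is smooth and tends to zero in $C^2$ on bounded sets.

For $n=0,\dots,k$, the point $y=2n-k$ lies above exactly $n$ of the $b_m$ and equals none of them. Near this point the limit function has derivative $y-(2n-k)$, so it has a nondegenerate minimum there. For small $\varepsilon$, each $t_j$ thus splits into $k+1$ nondegenerate minima. No facility behind $B_i$ has a tie at these points. They are close to $t_j$, so no earlier facility has a tie either. This completes the induction.

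It remains to turn these minima into minima in the plane. Let $F$ be the objective after stage $h$. Choose disjoint small closed discs $D_j$ around the points $(t_j,0)$, on which every facility keeps its route and on whose horizontal diameters $g''>0$. By Lemma 4, $F$ is convex on each $D_j$. Now add weight $w$ at both $(-1,0)$ and $(1,0)$. Up to a constant, this adds $wH$, where

$$H(X)=\|X-(-1,0)\|_{l_2}+\|X-(1,0)\|_{l_2}-2 .$$

On $D_j$, the function $H$ is zero on the axis and positive off it. It is strictly convex along every line other than the axis.

At the two points of $\partial D_j$ on the axis, $F$ exceeds $F(t_j,0)$. By compactness, for large $w$ the function $F+wH$ exceeds this value on all of $\partial D_j$. It therefore has a minimizer inside $D_j$. The minimizer is unique, because $F+wH$ is strictly convex on $D_j$.

We have used $hk+2$ facilities. To reach exactly $M$, distribute the weight $\omega$ over further points of the axis to the right of $(1,0)$. This changes $g$ only by a constant. $\square$

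As in the proof of Theorem 2(b), one geodesically convex function in a lower envelope accounts for at most one strict local minimum. The same is true of one convex set on which $f_{\mathcal B}$ is convex. So in these instances any decomposition of either kind has at least $(k+1)^h$ pieces. Already for $M=h+2$ this is $2^h$. Hence no bound polynomial in $M$ and $h$ holds for all smooth convex barriers.

## 5 Conclusions

For every norm and $h$ disjoint compact barriers bounded by Lipschitz Jordan curves, the barrier distance is the value of a closest vector problem in a lattice of rank $h$. The geometry of this lattice is given by the numbers $\mu_{ij}$ in (3), which measure how much of one another the barriers can see. For fixed $h$, the worst-case number of convex subproblems and the worst-case number of strict local minima are both $\Theta(M^h)$. This answers the structural question of Klamroth (2004) for such barriers and for all $l_p$ distances, $1\le p\le\infty$.

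Theorem 2 bounds the number of subproblems, not the time needed to find them, which depends on how the barriers are given. The upper and lower bounds also differ by a factor of about $h^h$ for large $M$, and the lower bound uses two facilities of large weight. It would be interesting to close this gap, to settle the case of equal weights, and to treat asymmetric gauges, for which formula (2) is not available.
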